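# The price of an ill-conditioned variable metric in non-convex finite sum optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the conditioning of a variable metric affects the cost of reaching a stationary point. The setting is that of the 3P-SPIDER algorithm of Fort and Moulines: the mean of $n$ Lipschitz vector fields is a negative gradient for a point-dependent metric with condition number $\kappa$. Without a non-smooth term, the optimal number of calls for a small accuracy $\epsilon$ is of order $\min\{\sqrt{n\kappa},\,n^{2/3}\kappa^{1/3}\}/\epsilon$. The SPIDER rate is therefore optimal up to $\kappa=n$. Beyond this point it is improved by a new algorithm, which combines a control variate with a randomized midpoint. With deterministic queries the optimal order is $n\sqrt\kappa/\epsilon$, so randomization helps even when $n=1$. With a non-smooth term it is $(\sqrt{n\kappa}+\kappa)/\epsilon$, and 3P-SPIDER is optimal. All the bounds match up to universal constants.

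## 1 Introduction

Several algorithms in Statistics and Machine Learning never evaluate the gradient of their objective $W$. They work with a preconditioned field

$$h(s)=\frac1n\sum_{i=1}^n h_i(s)=-B(s)^{-1}\nabla W(s),$$

where $B(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]$. The main example is Expectation Maximization (EM) in the statistic space. There the model imposes the metric, and the user has no control over the ratio $\kappa:=v_{\max}/v_{\min}$.

Fort and Moulines (2023) introduced 3P-SPIDER to minimize $W+g$, with $g$ convex, from calls to the $h_i$ and to a variable metric proximity operator. Let $L$ be the Lipschitz constant of the $h_i$, $\Delta$ the initial gap and $\epsilon$ the accuracy, and set

$$T:=L\Delta/\epsilon .$$

Their Corollary 4.3 bounds the number of calls to the $h_i$ by $O(\sqrt{n\kappa}\,T)$. The factor $\sqrt n\,T$ is familiar from the Euclidean case. We ask whether the factor $\sqrt\kappa$ belongs to the problem or to the algorithm. The answer, for large $\kappa$ and small $\epsilon$, is the following.

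| Problems | Queries | Optimal number of calls | Case $n=1$ |
|---|---|---|---|
| $g=0$ | randomized | $\min\{\sqrt{n\kappa},\,n^{2/3}\kappa^{1/3}\}\,T$ | $\kappa^{1/3}T$ |
| $g=0$ | deterministic | $n\sqrt\kappa\,T$ | $\kappa^{1/2}T$ |
| $g$ convex | randomized | $(\sqrt{n\kappa}+\kappa)\,T$ | $\kappa T$ |

The first contribution is an algorithm which attains $n^{2/3}\kappa^{1/3}T$ when $\kappa\ge n$ (Section 3). It evaluates neither $W$ nor $B$, and its analysis needs no Lipschitz constant for $\nabla W$.

The second and main contribution is the set of matching lower bounds (Section 4). The bound in the first row holds for every randomized algorithm, with individually Lipschitz components. Its hard instance has no chain of coordinates to be discovered in order. Instead, the flow of $h$ accumulates many tiny displacements, and each call discloses only one of them.

The proofs are in Sections 5 and 6.

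**Notations.** We write $\|x\|_B^2=\langle Bx,x\rangle$, $[n]=\{1,\dots,n\}$, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$. The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants.

## 2 Setting and earlier work

### 2.1 Assumptions and oracles

**A1.** The function $g:\mathbb R^q\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex. Its domain $\mathcal S$ contains $0$.

**A2.** Each $h_i$ is $L_i$-Lipschitz on $\mathcal S$, and $n^{-1}\sum_iL_i^2\le L^2$.

**A3.** (a) $W$ is continuously differentiable and $(W+g)(0)-\inf(W+g)\le\Delta$. On $\mathcal S$, $\nabla W(s)=-B(s)h(s)$, where $B(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$.

(b) $\nabla W$ is $v_{\max}L$-Lipschitz on $\mathcal S$.

These are the assumptions of Fort and Moulines (2023) for exact forward operators. They leave the constant in A3(b) free. We give it the value which is automatic when $B$ is constant. Our lower bounds then hold for every larger value, and our upper bounds for $g=0$ do not use A3(b).

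Let $\operatorname{prox}^B_{\gamma g}(x)$ be the minimizer of $\gamma g+\frac12\|\cdot-x\|_B^2$. Following the same authors, we measure stationarity by

$$R(s):=\gamma_\star^{-2}\,\big\|\operatorname{prox}^{B(s)}_{\gamma_\star g}(s+\gamma_\star h(s))-s\big\|^2_{B(s)},$$

where $\gamma_\star=1/(4\kappa L)$ is their step size. When $g=0$,

$$R(s)=\|h(s)\|^2_{B(s)}=-\langle\nabla W(s),h(s)\rangle .$$

An algorithm knows $g$, the dimension and the constants. It can make two kinds of calls at points $s\in\mathcal S$:

- a *forward call* $(i,s)\mapsto h_i(s)$;
- a *backward call* $(s,\gamma,x)\mapsto\operatorname{prox}^{B(s)}_{\gamma g}(x)$, which is useless when $g=0$.

It must return a possibly random point $\hat s\in\mathcal S$ with $\mathbb E R(\hat s)\le\epsilon$. We define three complexities.

- $\mathcal K_{\rm comp}$ is the smallest budget of calls with which a randomized algorithm succeeds on all problems satisfying A1–A3, in every dimension.
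- $\mathcal K_{\rm ran}$ is the same quantity for the problems with $g=0$.
- $\mathcal K_{\rm det}$ is defined as $\mathcal K_{\rm ran}$, except that each query is a deterministic function of the past answers. The output may still be random.

### 2.2 Variance reduced methods

For Euclidean gradients, the SVRG control variate (Johnson and Zhang, 2013) gives $O(n^{2/3}T)$ calls (Allen-Zhu and Hazan, 2016; Reddi et al., 2016). The recursive estimator of Nguyen et al. (2017) and Fang et al. (2018) gives $O(\sqrt n\,T)$. The exponent $2/3$ was carried over to EM by Karimi et al. (2019) and Fort et al. (2021), and the exponent $1/2$ by Fort et al. (2020). Dieuleveut et al. (2023) treat general fields with a Lyapunov function.

These analyses rest on the descent lemma for $W$. Under A3(b), this limits the step size to $O(1/(\kappa L))$, so they cannot guarantee fewer than order $\kappa T$ iterations.

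The same holds for 3P-SPIDER. The mini-batch size behind the bound $\sqrt{n\kappa}\,T$ is of order $\sqrt{n/\kappa}$, and it has to be rounded up when $\kappa>n$. The resulting guarantee is $O((\sqrt{n\kappa}+\kappa)T)$; see Section 5.4.

### 2.3 Lower bounds and randomized integration

For gradient fields, lower bounds are due to Carmon et al. (2020) when $n=1$, and to Fang et al. (2018), Zhou and Gu (2019) and Li et al. (2021) for finite sums. The recent bounds under higher-order smoothness (D. Zhou, 2026; Q. Zhou, 2026) also concern a fixed metric. We know of no lower bound which grows with $\kappa$ in the present setting.

The exponents $1/2$ and $1/3$ have a classical origin. From $m$ values, a Lipschitz function on $[0,1]$ can be integrated with error $m^{-1}$ deterministically and $m^{-3/2}$ with randomization (Bakhvalov, 1959). Heinrich and Milla (2008) determine the randomized complexity of initial value problems. Such lower bounds do not apply here, because a root finder is not required to follow the flow of $h$.

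## 3 The RM-VR algorithm

Assume $g=0$. The function $W$ decreases along any path whose velocity matches $h$ with relative error $\kappa^{-1/2}$ (Lemma 5.1). SPIDER keeps this precision at every iteration. However, it is enough that *some* such path joins iterates which are a time of order $1/L$ apart. Between them, centered errors may be much larger, since they average out.

The Randomized Midpoint algorithm with Variance Reduction (RM-VR) uses this freedom. It takes the SVRG control variate, which is conditionally unbiased. It evaluates it at a random point of the step, as in the randomized Runge–Kutta schemes of Stengle (1990), Kruse and Wu (2017) and Shen and Lee (2019).

**Algorithm 1 (RM-VR).** Set $N=\lceil3(\kappa/n)^{1/3}\rceil$, $M=\lceil6\sqrt\kappa\rceil$, $k^{\rm out}=\lceil8T\rceil$, $\theta=1/(4L)$, $\gamma=\theta/(nN)$ and $\sigma_0=0$.

1. For $\ell=1,\dots,k^{\rm out}$, set $s_0=\sigma_{\ell-1}$ and repeat the following for $k=0,\dots,nN-1$.
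   - Let $\tilde s_k=s_{n\lfloor k/n\rfloor}$. If $n$ divides $k$, compute $h(\tilde s_k)$.
   - Draw $I_k$ uniformly in $[n]$ and $V_k$ uniformly in $[0,1]$, independently.
   - Set $m_k=s_k+\gamma V_kh(\tilde s_k)$ and $S_k=h(\tilde s_k)+h_{I_k}(m_k)-h_{I_k}(\tilde s_k)$.
   - Set $s_{k+1}=s_k+\gamma S_k$.

   Then set $\sigma_\ell=s_{nN}$.

2. Let $\pi_\ell:[0,\theta]\to\mathbb R^q$ be the Euler polygon of $h$ started at $\sigma_{\ell-1}$, with $M$ equal steps, and let
$$x_\ell(t)=\pi_\ell(t)+\frac t\theta\big(\sigma_\ell-\pi_\ell(\theta)\big).$$
Draw $\ell$ uniformly in $[k^{\rm out}]$ and $t$ uniformly in $[0,\theta]$. Return $x_\ell(t)$.

Only the polygon of the selected index $\ell$ is computed. The others appear in the analysis alone.

## 4 Non-asymptotic complexity analysis

**Theorem 4.1.** *Assume $g=0$, A2 and A3(a). The condition $\mathbb ER(\hat s)\le\epsilon$ is reached*

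(a) *with at most $3n+9\sqrt{n\kappa}\,T$ forward calls, by SPIDER;*

(b) *with at most $n\lceil3\sqrt\kappa\,T\rceil$ deterministic forward calls, by the Euler scheme;*

(c) *with at most $12\,n^{2/3}\kappa^{1/3}\lceil8T\rceil+7n\sqrt\kappa$ forward calls, by RM-VR, if $\kappa\ge n$.*

For the first lower bound we allow an additional oracle. An *inspection* at $s$ returns $W(s)$, $\nabla W(s)$, $B(s)$ and $h_1(s),\dots,h_n(s)$. It is counted as $n$ calls.

**Theorem 4.2.** *There are universal constants $c,C_0>0$ such that, whenever*

$$\kappa\ge C_0,\qquad T\ge C_0\big(\kappa+\sqrt{n/\kappa}\big),\tag{1}$$

*the following hold.*

(a) *$\mathcal K_{\rm ran}\ge c\min\{\sqrt{n\kappa},\,n^{2/3}\kappa^{1/3}\}\,T$. This remains true if every $h_i$ is $L$-Lipschitz and inspections are allowed.*

(b) *$\mathcal K_{\rm det}\ge c\,n\sqrt\kappa\,T$.*

(c) *When $g$ is the indicator function of a hyperplane, every randomized algorithm needs at least $c\,\kappa T$ backward calls in the worst case, whatever its number of forward calls.*

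**Corollary 4.3.** *Under (1),*

$$\mathcal K_{\rm ran}\asymp\min\{\sqrt{n\kappa},\,n^{2/3}\kappa^{1/3}\}\,T,\qquad\mathcal K_{\rm det}\asymp n\sqrt\kappa\,T,\qquad\mathcal K_{\rm comp}\asymp(\sqrt{n\kappa}+\kappa)\,T.$$

*The last order is attained by 3P-SPIDER.*

**The exponent of $n$.** In the Euclidean theory, the exponent $2/3$ of SVRG was superseded by the exponent $1/2$ of SPIDER. With a variable metric, each is optimal on one side of $\kappa=n$.

**The case $n=1$.** An inspection then costs one call. Hence an algorithm which sees $W$, $\nabla W$ and $B$ at every query still needs order $\kappa^{1/3}T$ queries. RM-VR attains this order from $h$ alone, which deterministic queries cannot do.

**The role of $g$.** A single linear constraint raises the dependence on the metric from $\kappa^{1/3}$ to $\kappa$. For $\kappa\le n$, both counts of Fort and Moulines are optimal: $\sqrt{n\kappa}\,T$ forward calls and $\kappa T$ backward calls.

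**Scope.** The lower bounds concern the class A1–A3 in large dimension. We do not claim that the hard fields are EM fields of a statistical model. For $n>1$, Theorem 4.2(a) charges $n$ calls for reading the matrix $B(s)$. The exact complexity when $g=0$, $n>1$ and this matrix costs one call is left open.

## 5 Proof of the upper bounds

In Sections 5.1 to 5.3, $g=0$. All the paths considered are bounded, so the expectations are finite.

### 5.1 A Lyapunov inequality along paths

The next lemma is a form of De Giorgi's energy–dissipation identity (see Ambrosio et al., 2008).

**Lemma 5.1.** *Let $x$ be a random continuous piecewise affine path on $[0,\theta]$ such that*

$$\kappa\,\mathbb E\int_0^\theta\|\dot x-h(x)\|^2\,dt\le\mathbb E\int_0^\theta\|\dot x\|^2\,dt.\tag{2}$$

*Then $\mathbb E\int_0^\theta R(x(t))\,dt\le2\,\mathbb E[W(x(0))-W(x(\theta))]$.*

*Proof.* With $B=B(x(t))$,

$$-2\frac{d}{dt}W(x)=2\langle Bh(x),\dot x\rangle=R(x)+\|\dot x\|_B^2-\|\dot x-h(x)\|_B^2.$$

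The right side is at least $R(x)+v_{\min}(\|\dot x\|^2-\kappa\|\dot x-h(x)\|^2)$. Integrate and take expectations. ∎

Concatenate such paths, starting from $0$, for a total time at least $2\Delta/\epsilon$. By telescoping, the point reached at a uniform random time satisfies $\mathbb ER\le\epsilon$. It therefore suffices to check (2).

### 5.2 Proof of Theorem 4.1(a) and (b)

Take $\gamma=1/(L\sqrt{2n\kappa})$. An epoch of SPIDER has $n$ steps $s_{k+1}=s_k+\gamma S_k$, where

$$S_0=h(s_0),\qquad S_k=S_{k-1}+h_{I_k}(s_k)-h_{I_k}(s_{k-1}),$$

and the $I_k$ are independent and uniform in $[n]$. The error $S_k-h(s_k)$ is a martingale. By A2,

$$\|S_k-h(s_k)\|_2^2\le L^2\gamma^2\sum_{j<k}\|S_j\|_2^2.$$

Let $x$ interpolate the iterates linearly, with time step $\gamma$. On its $k$-th segment,

$$\|\dot x-h(x)\|_2^2\le2L^2\gamma^2\sum_{j\le k}\|S_j\|_2^2.$$

Summing over $k<n$ gives (2), because $2nL^2\gamma^2=1/\kappa$. We run $\lceil2\Delta/(n\gamma\epsilon)\rceil$ epochs of at most $3n$ calls each, which proves (a).

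For (b), apply the same argument to the single component $h$. The scheme is then Euler's. It makes $\lceil2\sqrt{2\kappa}\,T\rceil$ steps of $n$ calls each. ∎

### 5.3 Proof of Theorem 4.1(c)

The algorithm makes at most $3nNk^{\rm out}+nM$ calls, where $N\le4(\kappa/n)^{1/3}$ and $M\le7\sqrt\kappa$. The path $x_\ell$ joins $\sigma_{\ell-1}$ to $\sigma_\ell$, and $k^{\rm out}\theta\ge2\Delta/\epsilon$. It remains to prove (2) for $x=x_\ell$, conditionally on $s_0=\sigma_{\ell-1}$.

By rescaling time, assume $L=1$, so that $\theta=1/4$. Set $H=\|h(s_0)\|$ and $\tau=n\gamma\le1/4$.

**Step 1: moments.** We claim that, for every $k$,

$$\|S_k-h(\tilde s_k)\|_2\le2\tau H,\qquad\|S_k\|_2\le2H.\tag{3}$$

Suppose this holds for all indices less than $k$. Then $\|h(\tilde s_k)\|_2\le H+2\theta H=3H/2$. Hence

$$\|m_k-\tilde s_k\|_2\le2(n-1)\gamma H+\tfrac32\gamma H\le2\tau H.$$

Since $I_k$ is independent of $(m_k,\tilde s_k)$, A2 gives the first inequality in (3). The second follows.

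**Step 2: comparison with the flow.** Let $\dot\Phi=h(\Phi)$ and $\Phi(0)=s_0$. By Gronwall's lemma, $\|\dot\Phi\|\le2H$ on $[0,\theta]$. Set $e_k=s_k-\Phi(k\gamma)$ and $E=\max_{k\le nN}\|e_k\|_2$. Let $\mathbb E_k$ be the expectation given the past of step $k$. Then

$$e_{k+1}=e_k+\gamma(S_k-\mathbb E_kS_k)+\gamma\int_0^1\Big[h\big(s_k+\gamma v\,h(\tilde s_k)\big)-h\big(\Phi((k+v)\gamma)\big)\Big]dv.$$

The two arguments of $h$ in the integral differ by

$$e_k+\int_0^{v\gamma}\big[h(\tilde s_k)-h(\Phi(k\gamma+t))\big]dt.$$

This vector has $\|\cdot\|_2$ norm at most $E+\gamma(E+2\tau H)$. The terms $\gamma(S_k-\mathbb E_kS_k)$ are martingale increments. By (3), their partial sums have norm at most $2\tau H\gamma\sqrt{nN}=\tau\sqrt\gamma H$. Therefore

$$E\le\tau\sqrt\gamma\,H+\tfrac14\big(E+\gamma(E+2\tau H)\big).$$

Since $\gamma\le1/4$ and $nN^3\ge27\kappa$, we obtain

$$E\le2\tau\sqrt\gamma\,H=\frac{H}{4\sqrt{nN^3}}\le\frac H{20\sqrt\kappa}.\tag{4}$$

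**Step 3: the path $x$.** The polygon $\pi=\pi_\ell$ has speed at most $(1+\theta/M)^MH\le2H$. Thus

$$\|\dot\pi-h(\pi)\|\le\frac{2H\theta}M\le\frac H{12\sqrt\kappa}.$$

It follows that $\sup\|\pi-\Phi\|\le\frac14\big(\sup\|\pi-\Phi\|+H/(12\sqrt\kappa)\big)$, so $\sup\|\pi-\Phi\|\le H/(36\sqrt\kappa)$. By (4), the vector $d=\sigma_\ell-\pi(\theta)$ satisfies $\|d\|_2\le7H/(90\sqrt\kappa)$. Since $\dot x=\dot\pi+4d$ and $\|x-\pi\|\le\|d\|$,

$$\|\dot x-h(x)\|_2\le\frac{H}{12\sqrt\kappa}+5\|d\|_2\le\frac H{2\sqrt\kappa}.$$

The left side of (2) is therefore at most $H^2/16$.

On the other hand, $\|\Phi(\theta)-s_0\|\ge(\theta-\theta^2)H=3H/16$. By (4), $\|\sigma_\ell-s_0\|_2\ge H/8$. By the Cauchy–Schwarz inequality, the right side of (2) is at least $(H/8)^2/\theta=H^2/16$. ∎

### 5.4 Proof of Corollary 4.3

Under (1), $n\le\sqrt{n\kappa}\,T$. If $\kappa\ge n$, we also have $n\sqrt\kappa\le n^{2/3}\kappa^{1/3}T$. The first two claims thus follow from Theorems 4.1 and 4.2.

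The lower bound on $\mathcal K_{\rm comp}$ follows from Theorem 4.2(a) when $\kappa\le n$, and from Theorem 4.2(c) otherwise.

For the upper bound, we use Corollary 4.2 of Fort and Moulines (2023), which gives the following under A1–A3. Run 3P-SPIDER with exact operators, full refreshes, step size $\gamma_\star$, mini-batch size $b$, and $k^{\rm out}$ outer loops of $k^{\rm in}\le\kappa b$ steps. Then a uniformly chosen iterate satisfies

$$\mathbb ER\le\frac{32\,\kappa L\Delta}{k^{\rm out}k^{\rm in}}.$$

Take $b=\lceil\sqrt{n/\kappa}\rceil$, $k^{\rm in}=\lfloor\kappa b\rfloor$ and $k^{\rm out}=\lceil32\kappa T/k^{\rm in}\rceil$. Then $n\le2bk^{\rm in}$ and $b\le T$. The total number of calls is at most

$$k^{\rm out}\big(n+(2b+1)k^{\rm in}\big)\le165\,b\,\kappa T\le165\,(\sqrt{n\kappa}+\kappa)\,T.\qquad∎$$

## 6 Proof of the lower bounds

### 6.1 Normalized instances

A field with a strict Lyapunov function is a gradient field for a suitable metric (Bárta et al., 2012). We need a quantitative version of this fact.

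Let $A\ge1$ be a universal constant, large enough for the constructions below. Set

$$K=\kappa/A^2,\qquad T_0=T/(32A^2).$$

Write $G=-\nabla W$. We call $(W,h_1,\dots,h_n)$ *normalized* if every $h_i$ is $A$-Lipschitz, $G$ is $AK$-Lipschitz, $W(0)-\inf W\le AT_0$, and

$$\|h\|^2+K^{-1}\|G\|^2\le A\langle G,h\rangle\quad\text{everywhere}.\tag{5}$$

**Lemma 6.1.** *A fixed rescaling turns every normalized instance into a problem which satisfies A1–A3 with $g=0$ and $L_i=L$. It multiplies $R=\langle G,h\rangle$ by $32\epsilon$. The matrix $B(s)$ is a function of $G(s)$ and $h(s)$.*

*Proof.* If $G=0$, then $h=0$ by (5), and we take $B=I/A$. Otherwise set $d=G-h/A$. By (5), $\langle d,h\rangle\ge\|G\|^2/(AK)>0$. Define

$$B=\frac IA+\frac{dd^\top}{\langle d,h\rangle}.$$

Then $Bh=G$ and $B\succeq I/A$. The largest eigenvalue of $B$ is $\langle d,G\rangle/\langle d,h\rangle$. It is at most $AK$, because $\langle d,G\rangle\le\|G\|^2$.

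Now set $\lambda=L/A$, $\mu=32\epsilon/\lambda$ and $\nu^2=\mu/(\lambda Av_{\min})$. Replace $h_i$ with $\lambda\nu\,h_i(\cdot/\nu)$ and $W$ with $\mu W(\cdot/\nu)$. The metric is multiplied by $Av_{\min}$, so its spectrum lies in $[v_{\min},v_{\max}]$. The $h_i$ become $L$-Lipschitz, and the Lipschitz constant of $\nabla W$ becomes at most $v_{\max}L/A$. The gap is at most $\mu AT_0=\Delta$, and $R$ is multiplied by $\lambda\mu$. ∎

For parts (a) and (b) of Theorem 4.2, it is therefore enough to find a normalized instance on which $\mathbb ER(\hat s)\ge1/16$. Set

$$w=\max\{(n/K)^{1/2},\,(n/K)^{1/3}\}.$$

If $C_0$ is large enough in terms of $A$, condition (1) gives $K\ge512$ and $T_0\ge2(K+w)$. Only these two inequalities are used below, so the constants $C$ do not depend on $A$.

### 6.2 The hard instance

Set $P=\lfloor T_0/w\rfloor$, $J=nP$ and $a=w^2/n$. Then $P\ge2$, $wP\ge T_0/2\ge K$, and

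$$\frac n{w^2}\le K,\qquad\frac n{w^3}\le K,\qquad\frac w{\sqrt n}\le K^{-1/3}\le\frac18,\qquad a^2J=\frac{w^3}{n}\,wP\ge1.\tag{6}$$

We work on $\mathbb R\times\mathbb R^J$, with coordinates $(t,x)$ and basis $e_0,(e_j)$. The coordinate $t$ is a clock, cut into slots of length $w$. The indices $j=(i,k)\in[n]\times\{0,\dots,P-1\}$ are called *keys*. During slot $k$, the component $h_i$ pushes the key $(i,k)$, which the mean field moves by $a$. The clock keeps running until at least half of the keys have moved.

**Auxiliary functions.** Fix smooth functions with the following properties.

- $f_0:\mathbb R\to[0,2]$ has compact support in $(0,1)$ and integral $1$.
- $\rho$ is nondecreasing, vanishes on $[-\frac14,\frac14]$, and satisfies $\rho(z+1)=\rho(z)+1$.
- $\psi(0)=0$ and $-1\le\psi'\le0$, with $\psi'=-1$ on $[-3,3]$ and $\psi'=0$ outside $[-4,4]$.
- $\beta:\mathbb R\to[0,1]$ vanishes for $|z|\le\frac18$ and equals $1$ for $|z|\ge\frac14$.
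- $\chi_0:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,\frac12]$ and vanishes on $[\frac34,\infty)$.

Let $f$ be the $P$-periodic function equal to $f_0$ on $[0,P)$, and let $F(\tau)=\int_0^\tau f$. Define

$$\omega(\tau,z)=\psi\big(\rho(z-F(\tau))+\tau/P\big).$$

Since $|\rho(z)-z|\le1$ and $|F(\tau)-\tau/P|\le1$, the argument of $\psi$ is within $2$ of $z$.

For a key $j=(i,k)$, put $\tau_j=t/w-k$, $z_j=x_j/a$ and $\beta_j=\beta(z_j)$. The key is *active* if $\lfloor t/w\rfloor\equiv k \pmod P$. At each $t$ there is exactly one active key for each $i$. For an inactive key, $f(\tau_j)=f'(\tau_j)=0$ and $F(\tau_j)$ is an integer.

**The instance.** Set

$$W^0=\frac wn\sum_j\omega(\tau_j,z_j),\qquad G^0=-\nabla W^0=G_0e_0+\sum_jG_je_j.$$

The pushes and the cut-off are

$$p_i=w\sum_{k=0}^{P-1}f(t/w-k)\,e_{(i,k)},\qquad p=\frac1n\sum_ip_i,\qquad\chi=\chi_0\Big(\frac1J\sum_j\beta_j\Big).$$

Finally, define

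$$v=e_0+p+\frac1K\sum_j\beta_jG_je_j,\qquad h^0=\chi v+(1-\chi)\frac{G^0}K,\qquad h_i^0=h^0+p_i-p.$$

Where $\chi=1$, the pushes of the other components cancel:

$$h_i^0=e_0+p_i+\frac1K\sum_j\beta_jG_je_j.\tag{7}$$

**Lemma 6.2.** *Let $R^0=\langle G^0,h^0\rangle$.*

(i) *$|W^0|\le4T_0$ and $\|p\|\le1/4$. The fields $G^0$ and $h_i^0$ are bounded.*

(ii) *$G_j=0$ if $|z_j|\ge6$. If $j$ is inactive, $\omega(\tau_j,\cdot)$ and $\partial_\tau\omega(\tau_j,\cdot)$ are constant on $[-\frac14,\frac14]$.*

(iii) *$G^0$ is $CK$-Lipschitz, and each $h^0_i$ is $C$-Lipschitz.*

(iv) *$R^0\ge\chi/4$ and $\|h^0\|^2+K^{-1}\|G^0\|^2\le CR^0$.*

*Proof.* The first and second derivatives of $\omega$ are bounded by $C$. For an inactive key, those which involve $\tau$ are bounded by $C/P$. Since $w/(na)=1/w$,

$$|G_0|\le C,\qquad|G_j|\le C/w.\tag{8}$$

Moreover $|\psi|\le4$ and $\|p\|\le2w/\sqrt n$. With (6), this gives (i).

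The first claim of (ii) follows from the support of $\psi'$. The second holds because $\rho$ is constant within $1/4$ of each integer.

By (ii), $(1-\beta_j)G_j$ vanishes for every inactive key. Hence

$$\sum_j(1-\beta_j)G_j^2\le Cn/w^2\le CK.\tag{9}$$

*Proof of (iii).* The Hessian of $W^0$ is diagonal in $x$. By (6),

$$|\partial^2_{x_j}W^0|\le\frac{Cn}{w^3}\le CK,\qquad\|\partial_t\nabla_xW^0\|\le\frac{C\sqrt n}{w^2}\le CK,\qquad|\partial_t^2W^0|\le\frac Cw\le CK.$$

So $G^0$ is $CK$-Lipschitz. Each $p_i$ is $C$-Lipschitz, because its terms have disjoint supports in $t$. Next, write $h^0=G^0/K+\chi\,(v-G^0/K)$, where

$$v-\frac{G^0}K=\Big(1-\frac{G_0}K\Big)e_0+p-\frac1K\sum_j(1-\beta_j)G_je_j.$$

This field is bounded by $C$, by (8) and (9). It is also $C$-Lipschitz: differentiating the $\beta_j$ adds a diagonal matrix with entries at most $C/(Kwa)\le C$. Finally, $\|\nabla\chi\|\le C/(a\sqrt J)\le C$. This proves (iii).

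*Proof of (iv).* The $j$-th coordinate of $p$ is $(a/w)f(\tau_j)$. Hence every quantity $z_j-F(\tau_j)$ has derivative zero in the direction $e_0+p$. Therefore

$$\langle G^0,e_0+p\rangle=\frac1J\sum_j\big|\psi'\big(\rho(z_j-F(\tau_j))+\tau_j/P\big)\big|\ge\frac1J\sum_j(1-\beta_j).$$

The inequality holds because $\psi'=-1$ for every key with $|z_j|\le1/4$. Where $\chi>0$, the right side is at least $1/4$, and so

$$\langle G^0,v\rangle\ge\frac14+\frac1K\sum_j\beta_jG_j^2.$$

By (8) and (9),

$$\|v\|^2+\frac{\|G^0\|^2}K\le C+\frac CK\sum_j\beta_jG_j^2.$$

Thus, where $\chi>0$, the vector $u=v$ satisfies $\|u\|^2+K^{-1}\|G^0\|^2\le C\langle G^0,u\rangle$. The vector $u=G^0/K$ satisfies this inequality everywhere. The inequality is convex in $u$, so it holds for $h^0$. Also $R^0\ge\chi\langle G^0,v\rangle\ge\chi/4$. ∎

### 6.3 Proof of Theorem 4.2(a)

We hide the keys by a random rotation, as in Woodworth and Srebro (2016) and Carmon et al. (2020). Distant queries have to be neutralized without breaking (5).

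**Step 1: embedding.** Let $u_1,\dots,u_J$ be orthonormal in $\mathbb R^D$. Transfer the objects of Section 6.2 to the points $(t,y)\in\mathbb R\times\mathbb R^D$ by setting $x_j=\langle u_j,y\rangle$ and $e_j=u_j$.

Let $r\ge1$ be a large radius, independent of $D$ and of the $u_j$. Put $\zeta=\zeta_0(\|y\|/r)$, where $\zeta_0$ is smooth with values in $[0,1]$, equals $1$ on $[0,2]$ and vanishes on $[3,\infty)$. Define

$$W=\zeta W^0+\tfrac12(\|y\|-r)_+^2,\qquad h_i=\zeta h_i^0+m,\qquad m=-(\|y\|-r)_+\frac{(0,y)}{\|y\|}.$$

The field $m$ is the negative gradient of the added term, and it is $1$-Lipschitz. For $r$ large, Lemma 6.2(i) and (iii) show that the $h_i$ are $C$-Lipschitz and that $G$ is $CK$-Lipschitz. Also $W(0)-\inf W\le8T_0$. We check (5) in two regions.

Suppose $\|y\|\ge2r$. Then $\|m\|\ge r$. For $r$ large, both $G$ and $h$ are within $\|m\|/10$ of $m$. Hence $R\ge\frac34\|m\|^2$, and (5) holds with the constant $4$.

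Suppose $\|y\|\le2r$. Then $G=G^0+m$ and $h=h^0+m$, so

$$R=R^0+\|m\|^2+\langle m,G^0+h^0\rangle.$$

The $y$-part of $G^0+h^0$ is $\chi p+\sum_jc_jG_ju_j$, with $c_j\in[1,2]$. By Lemma 6.2(ii), $|\langle u_j,y\rangle|\le6a$ whenever $G_j\ne0$. Since $m=0$ unless $\|y\|\ge r$,

$$|\langle m,G^0+h^0\rangle|\le\|m\|\Big(\frac\chi4+\frac{12a\sqrt J}{r}\|G^0\|\Big)\le\|m\|\sqrt{R^0}.$$

The last step holds for $r$ large, because Lemma 6.2(iv) gives $\chi/4\le\frac12\sqrt{R^0}$ and $\|G^0\|\le\sqrt{CKR^0}$. Thus $R\ge\frac12(R^0+\|m\|^2)$, and

$$\|h\|^2+K^{-1}\|G\|^2\le CR^0+4\|m\|^2\le CR.$$

The instance is therefore normalized. We have also shown that

$$R\ge1/8\quad\text{whenever }\chi=1\text{ or }\|y\|\ge2r.\tag{10}$$

**Step 2: one key per call.** Draw $(u_j)$ uniformly among orthonormal frames. Consider an algorithm whose budget is at most $J/2$.

Say that a forward call $(i,(t,y))$ *opens* the active key of component $i$, and that an inspection opens all $n$ active keys. At most $J/2$ keys are ever opened. Call a query point or an output $(t,y)$ *good* if $\|y\|\ge3r$, or if $|\langle u_j,y\rangle|\le a/8$ for every key $j$ not opened earlier.

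At a good point, the answer depends only on the vectors $u_j$ opened so far, including those opened by the current call. This is clear if $\|y\|\ge3r$. Otherwise $\beta_j=0$ for all unopened keys, so $\chi=1$. For a forward call, the claim then follows from (7). For an inspection, the unopened keys are inactive, and the claim follows from (7), Lemma 6.2(ii) and Lemma 6.1.

Now run the algorithm against a surrogate oracle which uses only the opened vectors and agrees with the true oracle at good points. Condition on the random seed and on the vectors opened so far. The next point $(t,y)$ is then determined. Each unopened $u_j$ is uniform on the unit sphere of a subspace of dimension at least $D-J$. If $\|y\|\le3r$, Markov's inequality gives

$$\mathbb P\big(|\langle u_j,y\rangle|>a/8\big)\le\frac{576\,r^2}{a^2(D-J)}.$$

Take a union bound over the $J$ keys and at most $J$ points. For $D$ large, all the queries and the output are good with probability at least $1/2$.

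On this event the true run coincides with the surrogate run, and $R(\hat s)\ge1/8$ by (10). Hence $\mathbb ER(\hat s)\ge1/16$ for some fixed frame. By Lemma 6.1,

$$\mathcal K_{\rm ran}>\frac J2\ge\frac{nT_0}{4w}=\frac{T_0}4\min\{\sqrt{nK},\,n^{2/3}K^{1/3}\}.\qquad∎$$

### 6.4 Proof of Theorem 4.2(b)

We use a resisting oracle with a constant answer, as Chewi et al. (2023) do for derivatives in dimension one.

Let $\eta=K^{-1/2}$. Consider an algorithm with $Q\le nT_0/\eta$ deterministic queries in $\mathbb R^{Q+2}$. Answer each query with the same unit vector $e_0$. This fixes the queries and the law of $\hat s$.

Choose a unit vector $u$ orthogonal to $e_0$ and to all the query points. Choose its sign so that $\mathbb P(\langle u,\hat s\rangle\le0)\ge1/2$.

Write $t=\langle e_0,s\rangle$, and let $\mathcal T_i$ be the set of values of $t$ at which component $i$ was queried. Define

$$f_i(t)=\min\{\eta,\operatorname{dist}(t,\mathcal T_i)\},\qquad\bar f=\frac1n\sum_if_i,\qquad\xi(s)=\frac{\langle u,s\rangle}\eta+\int_{-\infty}^t\Big(1-\frac{\bar f}\eta\Big).$$

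Each query contributes at most $\eta/n$ to the integral, which therefore lies in $[0,T_0]$. Let $\Theta$ be a primitive of $z\mapsto\min\{1,(2-z/T_0)_+\}$, and set

$$W=-\Theta(\xi),\qquad h_i=\Theta'(\xi)\,\big(e_0+f_i(t)\,u\big).$$

We have $\langle\nabla\xi,e_0+\bar fu\rangle=1$ and $\|\nabla\xi\|^2\le2K$. Hence $R=\Theta'(\xi)^2$, and (5) holds with the constant $4$. Since $T_0\ge2K$, each $h_i$ is $2$-Lipschitz and $G$ is $2K$-Lipschitz. The gap is at most $2T_0$. The instance is thus normalized.

At every query, $\xi\le T_0$ and $f_i(t)=0$, so the true answer is indeed $e_0$. Finally, $R(\hat s)=1$ whenever $\langle u,\hat s\rangle\le0$. Hence $\mathbb ER(\hat s)\ge1/2$, and $\mathcal K_{\rm det}>n\sqrt K\,T_0$. ∎

### 6.5 Proof of Theorem 4.2(c)

We use Theorem 2 of Carmon et al. (2020) in the following form. Let $\Lambda,\Delta,\delta>0$, and consider any randomized algorithm with a gradient oracle. There is a function $\varphi$, in some dimension, with $\Lambda$-Lipschitz gradient and $\varphi(0)-\inf\varphi\le\Delta$, such that with probability at least $1/2$ the first $\lfloor c\Lambda\Delta/\delta^2\rfloor$ query points all satisfy $\|\nabla\varphi\|>\delta$.

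Take $\alpha=v_{\max}/4$, $\Lambda=\alpha L/2$ and $\delta^2=8v_{\min}\epsilon$. Set

$$H(y)=\sqrt{H_0^2+L^2\|y\|^2},\qquad H_0^2=\max\{4\Lambda\Delta/\alpha^2,\ 8\epsilon/\alpha\}.$$

Since $\|\nabla\varphi(0)\|^2\le2\Lambda\Delta$, we have $\|\nabla\varphi\|\le\alpha H$ everywhere.

Write $s=(t,y)$, and let $g$ be the indicator function of $\mathcal S=\{t=0\}$. With $d=(\alpha H,-\nabla\varphi)$, define

$$h_i=(H(y),0),\qquad W=\varphi(y)-(v_{\min}+\alpha)\,t\,H(y),\qquad B=v_{\min}I+\frac{dd^\top}{\alpha H^2}.$$

On $\mathcal S$ we have $Bh=-\nabla W$. The spectrum of $B$ lies in $[v_{\min},v_{\min}+2\alpha]\subset[v_{\min},v_{\max}]$. The $h_i$ are $L$-Lipschitz. The Lipschitz constant of $\nabla W$ on $\mathcal S$ is at most $(v_{\min}+\alpha)L+\Lambda\le v_{\max}L$. So A1–A3 hold.

Let $B_{yy}$ be the $y$-block of $B$. The proximal displacement in the definition of $R$ is $(0,-\gamma_\star B_{yy}^{-1}\nabla\varphi)$. Therefore, when $\|\nabla\varphi\|>\delta$,

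$$R=\nabla\varphi^\top B_{yy}^{-1}\nabla\varphi=\Big(\frac{v_{\min}}{\|\nabla\varphi\|^2}+\frac1{\alpha H^2}\Big)^{-1}\ge4\epsilon.$$

Forward calls do not depend on $\varphi$. A backward call can be simulated with one evaluation of $\nabla\varphi$. Count the output as one more query. An algorithm with fewer than $\lfloor c\Lambda\Delta/\delta^2\rfloor=\lfloor c\kappa T/64\rfloor$ backward calls then has $\mathbb ER(\hat s)\ge2\epsilon$ for some $\varphi$. ∎
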